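# Contextual Linear Bandits with Unknown Variance Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian bandit algorithms use prior variances to decide how much to explore, and their analyses usually assume that these variances are known. We remove this assumption for Gaussian priors and noise of bounded scale, finitely many arms per round, and contexts that are fixed in advance but otherwise arbitrary. Let the prior mean, prior covariance, and noise variance be linear in $p$ unknown hyper-parameters. We give an algorithm with $n$-round Bayes regret $\tilde O(\mathrm{poly}(p)\sqrt{n(1+\gamma)})$, where $\gamma$ is the information gain of the *true* prior at unit noise. The bound is polylogarithmic in the number of arms and needs no context diversity. The run time is exponential in $p$. For $M$ arbitrary Gaussian priors with a common noise variance, the algorithm has regret $\tilde O(\sqrt{n\gamma}+\min\{M\sqrt n,M^{1/4}n^{3/4}\})$. For $2\le M\le n$, the second term is optimal up to logarithmic factors. If contexts may depend on past rewards, two priors can already force an additional regret of $\tilde\Omega(n^{3/4})$.

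## 1 Introduction

In a *contextual linear bandit* (Li et al., 2010), an agent repeatedly sees the feature vectors of $K$ arms, pulls one, and receives a noisy reward whose mean is linear in the features. A Gaussian prior on the unknown parameter can express shared effects, arm effects, user effects, and kernel terms in one model. The prior covariance is then a weighted sum of known matrices, and the weights are called *variance components*. When they are known, the Bayes regret is $\tilde O(\sqrt{n(1+\gamma)})$, where $\gamma$ is the information gain of the prior (Srinivas et al., 2010; Krause and Ong, 2011; Russo and Van Roy, 2014).

Variance components are rarely known. One remedy is to overestimate them, which pays for exploring effects that may not exist. Another is to estimate them online. This is hard to analyze, because the estimates determine which data are collected.

Our motivating example is the robust contextual bandit of Zhu and Kveton (2022b). It adds an arm-specific effect of variance $\sigma_0^2$ to a $d$-dimensional linear model, so $\sigma_0$ measures misspecification. They prove $\tilde O(\sqrt{(d+K)n})$ regret with known hyper-parameters. They ask for a bound that tends to $\sqrt{dn}$ as $\sigma_0\to0$, and they leave the analysis of learned hyper-parameters open. Behind both questions is a more basic one: can an agent be robust to misspecification, and pay only for the amount that is present, without being told that amount?

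We show that it can, for Gaussian linear mixed models of bounded scale and contexts fixed in advance. We have three results.

1. With $p$ unknown hyper-parameters, which may include the noise variance, we attain the known-prior bound above up to a factor polynomial in $p$ and $\log(nK)$ (Theorem 1). For the robust contextual bandit this gives $\tilde O(\sqrt{dn}+\min\{\sigma_0n,\sqrt{Kn}\})$, with all three variances unknown.
2. With $M$ unrelated priors and a common noise variance, the price of not knowing the prior is additive, $\tilde O(\min\{M\sqrt n,M^{1/4}n^{3/4}\})$ (Theorem 2).
3. For $2\le M\le n$, this price is optimal up to logarithms, even with i.i.d. contexts. Both upper bounds fail if contexts can react to rewards (Theorem 3).

## 2 Related Work

The regret analyses of random-effect and mixed-effect bandits in Zhu and Kveton (2022a,b) and Aouali et al. (2023) take the variance components as given.

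The closest results concern Gaussian process bandits with $M$ candidate priors. Ziomek et al. (2025) combine optimism with prior elimination and allow changing action sets. Their bound is $\tilde O(\sqrt{nM\gamma_{\max}})$, where $\gamma_{\max}$ is the *largest* information gain among the candidates. Sandberg and Haghir Chehreghani (2025) study a fixed action set. They bound the regret averaged over a known hyper-prior, in terms of the information gains of all candidates and an additive $M\sqrt n$ term. Afshar et al. (2026) select among base learners under a well-specified prior. Our bounds hold separately for each true prior, involve only its information gain, and cover continuous families. We know of no earlier bound of this kind for arbitrary context sequences.

Our problem is also a form of model selection. For worst-case rewards, oracle rates are unattainable in general (Ghosh et al., 2017; Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Chatterji et al. (2020) and Foster et al. (2019) obtain positive results for stochastic contexts under eigenvalue conditions. The latter use the fact that a signal in $h$ dimensions can be detected with about $\sqrt h$ samples (Kong and Valiant, 2018). The same fact underlies our bounds.

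Several of our tools are borrowed. Adding noise to hold back information comes from selective inference (Tian and Taylor, 2018). We reuse the held-out data through halving and a description-length bound, as in Roth and Roughgarden (2010) and Dwork et al. (2015). Subtracting a learner's target regret from its index appears in Cutkosky et al. (2020). The main new steps are a linearization of the posterior mean in the hyper-parameters (Section 6.3) and the bounds on the posterior widths of wrong priors (Lemmas 2 and 5).

## 3 Bandits with Unknown Variance Components

We write $[n]=\{1,\dots,n\}$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $A_{SS}$ is its principal submatrix on $S$. The letter $C$ denotes absolute constants, and $\tilde O$ hides polylogarithmic factors.

Let $\mathcal Z\subset\mathbb R^D$ be compact. No regret bound depends on $D$, so Gaussian processes on finite sets are included. The horizon $n\ge2$ is known. In round $t$, the agent sees a nonempty set $A_t\subseteq\mathcal Z$ of at most $K$ arms, pulls $z_t\in A_t$, and observes

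$$r_t=f(z_t)+\epsilon_t,\qquad f(z)=z^\top\theta .$$

Except in Theorem 3, the contexts are *oblivious*: $A_1,\dots,A_n$ is an arbitrary fixed sequence, revealed one set at a time. By conditioning, this covers i.i.d. contexts.

A *model* $\psi$ specifies that $\theta\sim\mathcal N(\nu_\psi,\Sigma_\psi)$ and $\epsilon_t\sim\mathcal N(0,\sigma_\psi^2)$, all independently. Every model is *normalized*:

$$|z^\top\nu_\psi|\le1,\qquad z^\top\Sigma_\psi z\le1\quad(z\in\mathcal Z),\qquad \sigma_\psi^2\le1 .$$

The Bayes regret under $\psi$ is $R_\psi(n)=\mathbb E_\psi\sum_{t=1}^n(\max_{z\in A_t}f(z)-f(z_t))$. The information gain is

$$\gamma(\Sigma)=\max_Z\log\det(I+Z\Sigma Z^\top),$$

where $Z$ has $n$ rows from $\mathcal Z$. We set $\gamma_\psi=\gamma(\Sigma_\psi)\le n$ and $h_\psi=1+\gamma_\psi$.

The agent knows a family that contains the true model $\psi_*$, written $*$ in subscripts. We study two kinds.

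- A *linear family* has $\psi\in[0,1]^p$ and
$$\nu_\psi=\nu^{(0)}+\sum_{j=1}^p\psi_j\nu^{(j)},\qquad\Sigma_\psi=\sum_{j=1}^p\psi_j\Sigma^{(j)},\qquad\sigma_\psi^2=\sum_{j=1}^p\psi_ja_j,$$
with $\Sigma^{(j)}\succeq0$ and $a_j\ge0$. Here $L=\log(2nKp)$.
- A *finite family* consists of $M$ arbitrary models with the same noise variance. Here $L=\log(2nKM)$.

### 3.1 Discussion

Linear families are the usual linear mixed models, with nested or crossed effects and random slopes. The matrices $\Sigma^{(j)}$ need not commute, and $\psi$ need not be identifiable.

Here is why adaptation is plausible. A prior with information gain $h$ is allowed regret $\sqrt{nh}$, so it needs exploration only where its standard deviation $s$ exceeds $\sqrt{h/n}$. After $N$ such pulls, it predicts a signal of energy $Ns^2$ in about $h$ dimensions. This prediction can be tested once $Ns^2\approx\sqrt h$. The cost is $Ns\approx\sqrt h/s\le\sqrt n$, whatever $h$ is.

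There are two obstacles. Adaptively chosen arms can hide the signal from the test. In addition, a linear family has too many members to be ruled out one at a time.

## 4 Estimation

The agent draws independent $\xi_t,\xi_t'\sim\mathcal N(0,1)$. It forms a *training copy* $y_t=r_t+\xi_t$ and a *held-out copy* $y_t'=r_t+\xi_t'$ of each reward. Let $\mathbf y_t$, $\mathbf y_t'$, and the rows of $Z_t$ collect the copies and arms of rounds $1,\dots,t-1$. We call an agent *blind* if, for the fixed context sequence, its decisions are functions of past training copies.

### 4.1 Posterior from the Training Copies

Let $\tau_\psi=1+\sigma_\psi^2\in[1,2]$ and

$$G_{\psi,t}=Z_t\Sigma_\psi Z_t^\top,\qquad P_{\psi,t}=(\tau_\psi I+G_{\psi,t})^{-1},\qquad\alpha_{\psi,t}=P_{\psi,t}(\mathbf y_t-Z_t\nu_\psi).$$

For a blind agent under $\psi$, the posterior of $\theta$ given $\mathbf y_t$ is Gaussian. Its mean satisfies

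$$\hat\theta_{\psi,t}=\nu_\psi+\Sigma_\psi Z_t^\top\alpha_{\psi,t},\qquad Z_t\hat\theta_{\psi,t}=\mathbf y_t-\tau_\psi\alpha_{\psi,t}.\tag{1}$$

Thus $f(z)$ has posterior mean $\mu_{\psi,t}(z)=z^\top\hat\theta_{\psi,t}$ and variance

$$s_{\psi,t}^2(z)=\min_w\{\tau_\psi\|w\|^2+\|z-Z_t^\top w\|_{\Sigma_\psi}^2\}.\tag{2}$$

We abbreviate $s_{\psi,t}=s_{\psi,t}(z_t)\le1$. The chain rule for determinants and $\min\{1,x\}\le2\log(1+x)$ give

$$\sum_{t=1}^ns_{\psi,t}^2\le2\tau_\psi\log\det(I+G_{\psi,n+1}/\tau_\psi)\le4\gamma_\psi.\tag{3}$$

The predictive law of $y_t$ is $\mathcal N(\mu_{\psi,t}(z_t),\tau_\psi+s_{\psi,t}^2)$. Let $\ell_{\psi,t}$ be the sum of the predictive log densities of $y_1,\dots,y_{t-1}$. For agents that are not blind, all these formulas serve as definitions.

### 4.2 Testing a Model

For a blind agent under $\psi$, the vector $(\xi_u)_{u<t}$ has law $\mathcal N(\alpha_{\psi,t},I-P_{\psi,t})$ given $\mathbf y_t$. Hence

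$$\mathbf y_t-\mathbf y_t'\mid\mathbf y_t\sim\mathcal N(\alpha_{\psi,t},\,2I-P_{\psi,t}).$$

Let $q_{\psi,t}$ be this density at the observed value. Define the pseudo-metric

$$\Delta_t(\psi,\psi')=\big(\|\alpha_{\psi,t}-\alpha_{\psi',t}\|^2+\|P_{\psi,t}-P_{\psi',t}\|_F^2\big)^{1/2},$$

which does not use the held-out copies.

**Lemma 1.** *For a blind agent, any $\psi$, and any $\rho>0$,*
$$\mathbb P_*(q_{\psi,t}\ge q_{*,t},\ \Delta_t(\psi,\psi_*)>\rho)\le e^{-\rho^2/144}.$$

*Proof.* Condition on $\mathbf y_t$ and apply Markov's inequality to $\sqrt{q_{\psi,t}/q_{*,t}}$. Its mean is at most $e^{-\Delta_t^2/144}$ by Lemma 6 in Appendix A. ∎

The next lemma says that, under $\psi$, no predictor can be much more accurate than the posterior widths of $\psi$ suggest.

**Lemma 2.** *Consider a blind agent and a random set $S\subseteq[t-1]$. Let $m_u$ and $\mathbf 1\{u\in S\}$ be functions of $\mathbf y_u$. Then $\mathbb E_\psi e^Y\le1$, where*

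$$Y=\frac1{2\tau_\psi}\sum_{u\in S}\Big[\tfrac13s_{\psi,u}^2-(\mu_{\psi,t}(z_u)-m_u)^2-s_{\psi,t}^2(z_u)\Big].$$

*Proof.* Drop $\psi$ from the notation. Let $g_u(\theta)=\exp([s_u^2/3-(z_u^\top\theta-m_u)^2]/(2\tau))$ for $u\in S$, and $g_u=1$ otherwise.

Tilt the posterior given $\mathbf y_u$ by $\prod_{v<u}g_v$. The result is Gaussian, with the covariance obtained by repeating the observations in $S\cap[u-1]$. Repeating all observations amounts to halving $\tau$. So by (2), the tilted variance of $z_u^\top\theta$ is at least $s_u^2/2$. For $u\in S$, the tilted mean of $g_u$ is therefore at most

$$e^{s_u^2/(6\tau)}\big(1+s_u^2/(2\tau)\big)^{-1/2}\le1,$$

since $\log(1+x)\ge2x/3$ on $[0,1/2]$. It follows that $\mathbb E\prod_{v\le u}g_v\le\mathbb E\prod_{v<u}g_v$, and so $\mathbb E\prod_{u<t}g_u\le1$. Finally, $Y=\mathbb E[\log\prod_{u<t}g_u\mid\mathbf y_t]$, and Jensen's inequality gives the claim. ∎

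## 5 Algorithm

Our algorithm, `HoldUCB`, takes a finite set $\Psi$ of models. For a finite family, $\Psi$ is the family. For a linear family, $\Psi=\{0,1/m,\dots,1\}^p$, where $m$ is the smallest power of two with $m\ge n^3K$. Set

$$\Lambda=\log(8n^3K|\Psi|)+\log_2|\Psi|\cdot\log(1+n|\Psi|),\qquad\beta=\sqrt{2\Lambda},\qquad\rho=12\sqrt\Lambda .$$

Then $\Lambda\le Cp^2L^2$ for a linear family and $\Lambda\le CL^2$ for a finite one. The penalty weight is $\kappa=C_0p^{3/2}L\sqrt\Lambda$ in the first case and $\kappa=C_0\sqrt\Lambda$ in the second, where $C_0$ is a large enough absolute constant.

**Algorithm 1 (`HoldUCB`).** Start with $\mathcal C=\mathcal P_0=\Psi$. For $t=1,\dots,n$:

1. Let $\hat\psi_t$ maximize $q_{\psi,t}$ over $\mathcal C$, and let $\mathcal B=\{\psi\in\mathcal C:\Delta_t(\psi,\hat\psi_t)\le\rho\}$.
2. If $|\mathcal B|\le|\mathcal C|/2$, make a *cut*: $\mathcal C\leftarrow\mathcal B$.
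3. Let the *plausible set* $\mathcal P_t$ consist of those $\psi\in\mathcal P_{t-1}$ with
$$\ell_{\psi,t}\ge\max_{\psi'\in\Psi}\ell_{\psi',t}-\Lambda\quad\text{and}\quad|\{\psi'\in\mathcal C:\Delta_t(\psi,\psi')\le2\rho\}|>|\mathcal C|/2 .$$
4. Choose $(\psi^t,z_t)\in\mathcal P_t\times A_t$ to maximize
$$U_{\psi,t}(z)=\min\{\mu_{\psi,t}(z)+\beta s_{\psi,t}(z),\,2\beta\}-\kappa\sqrt{h_\psi/t}.$$
5. Pull $z_t$ and form $y_t$ and $y_t'$.

Ties, and the case $\mathcal P_t=\emptyset$, are resolved by a fixed rule. The held-out copies are examined in every round, but they affect the arms only through at most $\log_2|\Psi|$ cuts. Given the numbers $\gamma_\psi$, the run time is polynomial in $n$, $K$, $D$, and $|\Psi|$.

## 6 Regret Analysis

**Theorem 1.** *Consider a normalized linear family and oblivious contexts. For every $\psi\in[0,1]^p$, the Bayes regret of `HoldUCB` satisfies*

$$R_\psi(n)\le Cp^3L^3\sqrt{n\gamma_\psi}+Cp^{9/2}L^5\sqrt n .$$

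**Theorem 2.** *Consider $M$ normalized models with a common noise variance, and oblivious contexts. For each of these models $\psi$, the Bayes regret of `HoldUCB` satisfies*

$$R_\psi(n)\le CL^2\Big(\sqrt{n\gamma_\psi}+\min\{M\sqrt n,\ M^{1/4}n^{3/4}\}\Big).$$

### 6.1 Discussion

Neither bound depends on the complexity of the wrong models. For fixed $p$, Theorem 1 is the known-prior bound $\sqrt{n(1+\gamma_\psi)}$ up to logarithms. Section 7 shows that some polynomial dependence on $p$ is necessary.

In the robust contextual bandit, arm $i$ has mean reward $x_{i,t}^\top\vartheta+v_i$, where $\vartheta\sim\mathcal N(0,\sigma_\vartheta^2I_d)$ and $v_i\sim\mathcal N(0,\sigma_0^2)$ independently.

**Corollary 1.** *Let the contexts be oblivious, with $\|x_{i,t}\|\le1$. Let $\sigma_\vartheta^2,\sigma_0^2\in[0,1/2]$ and the noise variance $\sigma^2\in[0,1]$ be unknown. Then `HoldUCB` has Bayes regret*
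$$\tilde O\big(\sqrt{dn}+\min\{\sigma_0n,\sqrt{Kn}\}\big).$$

*Proof.* Append the indicator of arm $i$ to $x_{i,t}$. This gives a linear family with $p=3$. The map $A\mapsto\log\det(I+A)$ is subadditive on positive semi-definite matrices. Together with Jensen's inequality, this yields $\gamma_\psi\le d\log(1+n)+K\log(1+n\sigma_0^2/K)$. ∎

With known variances, this rate already follows from the standard information gain bound. The corollary shows that knowing them is unnecessary.

### 6.2 Steps Common to Both Proofs

Assume that $\psi_*\in\Psi$. Appendix B removes this assumption for linear families at a cost of $C\sqrt{nL}$. Denote the differences in predictive means and variances by

$$e_t(\psi)=\mu_{\psi,t}(z_t)-\mu_{*,t}(z_t),\qquad\delta_t(\psi)=\tau_\psi+s_{\psi,t}^2-\tau_*-s_{*,t}^2 .$$

Let $Y_{\psi,t}$ be the variable in Lemma 2 with $S=\{u<t:\psi^u=\psi\}$ and $m_u=\mu_{*,u}(z_u)$.

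**Lemma 3.** *With probability at least $1-1/n$, the following hold for all $t\in[n]$ and $\psi\in\Psi$.*

- **(E1)** $|f(z)-\mu_{*,t}(z)|\le\beta s_{*,t}(z)$ *for all* $z\in\bigcup_uA_u$*, and* $|y_t-f(z_t)|\le2\beta$.
- **(E2)** $\ell_{\psi,t}-\ell_{*,t}\le\Lambda$.
- **(E3)** $\frac12(\ell_{\psi,t}-\ell_{*,t})+\frac1{144}\sum_{u<t}(e_u(\psi)^2+\delta_u(\psi)^2)\le\Lambda$.
- **(E4)** *If* $q_{\psi,t}\ge q_{*,t}$*, then* $\Delta_t(\psi,\psi_*)\le\rho$.
- **(E5)** $\ell_{\psi,t}-\ell_{*,t}+Y_{\psi,t}\le\Lambda$.

*On this event, $\psi_*\in\mathcal P_t$ for all $t$, and every $\psi\in\mathcal P_t$ satisfies*

$$\Delta_t(\psi,\psi_*)\le4\rho,\qquad\sum_{u<t}\big(e_u(\psi)^2+\delta_u(\psi)^2\big)\le216\Lambda,\qquad Y_{\psi,t}\le2\Lambda.\tag{4}$$

*Proof.* The *record* of a run lists the pairs $(t,\hat\psi_t)$ at which cuts occur. Each cut at least halves $\mathcal C$ and leaves it nonempty. So there are at most $(1+n|\Psi|)^{\log_2|\Psi|}$ records.

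For each record, consider the agent that makes exactly the listed cuts, around the listed centers, and then follows steps 3–5. This agent is blind. Run all these agents with the same $\theta$ and the same noise variables. The run of `HoldUCB` coincides with one of their runs.

Fix one blind agent. Each inequality in (E1) fails with probability at most $2e^{-\Lambda}$, by Gaussian tails. Each instance of (E4) fails with probability at most $e^{-\Lambda}$, by Lemma 1. The same bound holds for (E2), (E3), and (E5), because the exponential of each left-hand side has mean at most one under $\psi_*$:

- For (E2), it is a likelihood ratio.
- For (E3), it is a supermartingale by Lemma 6, since predictive variances lie in $[1,3]$.
- For (E5), its mean equals $\mathbb E_\psi e^{Y_{\psi,t}}$, and Lemma 2 applies.

The total failure probability is at most $8n^2K|\Psi|e^{-\Lambda}$ per record, and thus at most $1/n$ over all records.

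Now work on this event, and suppose that $\psi_*\in\mathcal C\cap\mathcal P_{t-1}$ at the start of round $t$. By (E4), $\Delta_t(\hat\psi_t,\psi_*)\le\rho$. So $\psi_*\in\mathcal B$, and all of $\mathcal B$ is within $2\rho$ of $\psi_*$. After step 2, $\mathcal B$ is a strict majority of $\mathcal C$, whether or not a cut was made. With (E2), this gives $\psi_*\in\mathcal C\cap\mathcal P_t$.

Two strict majorities intersect, which proves the first bound in (4). The other two follow from (E3), (E5), and $\ell_{\psi,t}-\ell_{*,t}\ge-\Lambda$. ∎

The maximum of $f^2$ over the at most $nK$ offered arms has mean at most $CL$. By Cauchy–Schwarz, any event of probability at most $2/n$ therefore contributes at most $C\sqrt{nL}$ to the Bayes regret. From now on we work on the event of Lemma 3.

By (E1) at $t=1$, $|f|\le1+\beta\le2\beta$ on all offered arms. Since $\psi_*\in\mathcal P_t$,

$$\max_{z\in A_t}f(z)\le U_{\psi^t,t}(z_t)+\kappa\sqrt{h_*/t}.$$

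Also $f(z_t)\ge\max\{\mu_{*,t}(z_t)-\beta s_{*,t},-2\beta\}$. Define

$$c_t=\min\{4\beta,\ |e_t(\psi^t)|+\beta s_{\psi^t,t}\},\qquad X_t=c_t-\kappa\sqrt{h_{\psi^t}/t}.$$

The regret in round $t$ is at most $X_t+\beta s_{*,t}+\kappa\sqrt{h_*/t}$. By (3) and $\kappa\ge\beta$, the total regret is at most

$$\sum_{t=1}^nX_t+4\kappa\sqrt{nh_*}.\tag{5}$$

We will divide the rounds into groups. In each group, the penalty cancels the dependence on the complexity of the chosen models.

**Lemma 4.** *Let $S\subseteq[T]$, $T\le n$, and $h_{\psi^t}\ge h/2$ for all $t\in S$. Suppose that $W\ge0$, $0\le B\le\kappa/3$, and*

$$\sum_{t\in S}c_t^2\le B^2\big(W+\sqrt{\Lambda h}+|S|h/T\big).\tag{6}$$

*Then $\sum_{t\in S}X_t\le B(\sqrt{|S|W}+\sqrt{\Lambda n})$.*

*Proof.* Let $x=|S|\sqrt{h/T}$. Then $(|S|\sqrt{\Lambda h})^{1/2}=(x\sqrt{\Lambda T})^{1/2}\le x+\sqrt{\Lambda n}$. By Cauchy–Schwarz, $\sum_Sc_t\le B(\sqrt{|S|W}+\sqrt{\Lambda n}+2x)$. The penalties sum to at least $\kappa x/\sqrt2\ge2Bx$. ∎

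The constants in the values of $B$ obtained below do not depend on $C_0$. So $C_0$ can be chosen to ensure $B\le\kappa/3$.

### 6.3 Proof of Theorem 1

We first show that a plausible model cannot predict much more signal on the pulled arms than the true model does.

**Lemma 5.** *For $\psi\in\mathcal P_T$ and $1\le k\le T-1$,*

$$\sum_{i\le k}\min\{1,\lambda_i(G_{\psi,T})\}\le C\big(\gamma_*+\sqrt{\Lambda k}+k\gamma_\psi/T\big).$$

*Proof.* Let $Q_\psi=\tau_\psi^{-1}I-P_{\psi,T}$. An eigenvalue $x$ of $G_{\psi,T}$ corresponds to the eigenvalue $x/(\tau_\psi(\tau_\psi+x))$ of $Q_\psi$. This is increasing in $x$ and lies between $\min\{1,x\}/6$ and $\log(1+x)$. In particular, $\operatorname{tr}Q_*\le\gamma_*$. We have

$$Q_\psi=Q_*+(P_{*,T}-P_{\psi,T})+(\tau_\psi^{-1}-\tau_*^{-1})I .$$

By (4), the top $k$ eigenvalues of $Q_\psi$ thus sum to at most $\gamma_*+4\rho\sqrt k+k(\tau_*-\tau_\psi)_+$. Average the inequality $\tau_*-\tau_\psi\le s_{\psi,u}^2+|\delta_u(\psi)|$ over $u<T$. By (3) and (4),

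$$\tau_*-\tau_\psi\le\frac{4\gamma_\psi}{T-1}+\sqrt{\frac{216\Lambda}{T-1}}.$$

The claim follows because $k\le T-1$. ∎

**Step 1: Groups.** The *level* of $\psi$ is the power of two $h$ with $h/2<h_\psi\le h$. There are at most $CL$ levels.

Consider a round $t$ in which $\psi^t$ has level $h$. Let $b_j$ be the largest value of the coordinate $\psi_j$ among the level-$h$ models in $\mathcal P_t$, rounded up to a power of two if it is positive. For fixed $h$, each $b_j$ is nonincreasing in $t$ and takes at most $\log_2m+2$ values. Hence the vector $b$ changes at most $CpL$ times. Grouping the rounds by $(h,b)$ gives at most $CpL^2$ groups.

Fix a group. Let $T$ be its last round and $S$ the set of its other rounds, which we may assume to be nonempty.

**Step 2: An enlarged covariance.** Let $\Gamma_j=b_j\Sigma^{(j)}$ and $F_j=Z_T\Gamma_jZ_T^\top$. For $t\in S$, define

$$\Omega=\sum_{j=1}^p(\Gamma_j+\Gamma_jZ_T^\top Z_T\Gamma_j),\qquad\omega_t^2=\min_w\{\|w\|^2+\|z_t-Z_t^\top w\|_\Omega^2\}.$$

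The matrix $\Omega$ depends on later rounds. This is harmless, because the rest of the proof is deterministic. Since $\psi^t\le b$ coordinatewise, (2) gives $s_{\psi^t,t}^2\le2\omega_t^2$. We claim that

$$J:=\sum_{t\in S}\min\{1,\omega_t^2\}\le CpL\big(\gamma_*+\sqrt{\Lambda h}+|S|h/T\big).\tag{7}$$

Restricting $w$ to the coordinates in $S$ can only increase $\omega_t$. The chain rule and subadditivity of the log determinant then give

$$J\le2\log\det\big(I+(Z_T\Omega Z_T^\top)_{SS}\big)\le2\sum_j\log\det\big(I+(F_j+F_j^2)_{SS}\big).$$

Fix $j$. Some $\psi\in\mathcal P_T$ of level $h$ satisfies $\Gamma_j\preceq2\Sigma_\psi$. Hence $\gamma(\Gamma_j)\le2h$ and $F_j\preceq2G_{\psi,T}$.

At most $2h/\log2\le4h$ eigenvalues of $F_j$ exceed one. So $F_j+F_j^2$ is dominated by $2F_j$ plus a positive semi-definite matrix of rank at most $4h$. Lemma 7 in Appendix A gives $\sum_{i>4h}\lambda_i((F_j)_{SS})\le8|S|h/n$. By Weyl's inequality,

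$$\sum_{i>8h}\lambda_i\big((F_j+F_j^2)_{SS}\big)\le16|S|h/n .$$

It remains to treat the top $k=\min\{|S|,8h\}$ eigenvalues. By interlacing, the $i$-th is at most $x+x^2$, where $x=\lambda_i(F_j)\le n$. Moreover,

$$\log(1+x+x^2)\le CL\min\{1,x\}\le 2CL\min\{1,\lambda_i(G_{\psi,T})\}.$$

Applying Lemma 5 and summing over $j$ proves (7).

**Step 3: Linearization.** Fix $t\in S$. Let $w$ attain the minimum in $\omega_t^2$, and set $\zeta=z_t-Z_t^\top w$. By (1), for every $\psi$,

$$\mu_{\psi,t}(z_t)=w^\top\mathbf y_t+\zeta^\top\nu_\psi+g_\psi^\top\alpha_{\psi,t},\qquad g_\psi=Z_t\Sigma_\psi\zeta-\tau_\psi w .$$

Both $\nu_\psi$ and $g_\psi$ are affine in $\psi$. Therefore

$$e_t(\psi)=(\psi-\psi_*)^\top\phi_t+g_\psi^\top(\alpha_{\psi,t}-\alpha_{*,t}),$$

where $\phi_t\in\mathbb R^p$ does not depend on $\psi$ and has entries

$$\phi_{t,j}=\zeta^\top\nu^{(j)}+(Z_t\Sigma^{(j)}\zeta-a_jw)^\top\alpha_{*,t}.$$

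If $\psi\le b$, then

$$\|g_\psi\|\le2\|w\|+\sum_j\|Z_T\Gamma_j\zeta\|\le\sqrt{p+4}\,\omega_t .$$

This is the purpose of the second term in $\Omega$. By (4), every $\psi\in\mathcal P_t$ with $\psi\le b$ satisfies

$$|e_t(\psi)-(\psi-\psi_*)^\top\phi_t|\le C\sqrt{p\Lambda}\,\omega_t.\tag{8}$$

**Step 4: A potential in $p$ dimensions.** Let $S'=\{t\in S:\omega_t\le1\}$ and $V_t=I+\sum_{u\in S',\,u<t}\phi_u\phi_u^\top$.

For $t\in S'$, the vector $\zeta$ is a combination of points of $\mathcal Z$ with total absolute weight at most $1+\sqrt n$. By (E1), $\|\alpha_{*,t}\|\le\|\mathbf y_t-Z_t\nu_*\|\le3\beta\sqrt n$. Normalization gives $|z^\top\nu^{(j)}|\le2$, $|z^\top\Sigma^{(j)}z'|\le1$, and $a_j\le1$. Hence $|\phi_{t,j}|\le C\beta n^{3/2}$, and the chain rule for determinants yields

$$\sum_{t\in S'}\min\{1,\|\phi_t\|_{V_t^{-1}}^2\}\le2p\log(1+C\beta^2n^4)\le CpL .$$

The plausible sets are nested. So for $t\in S'$, (8) applies to $\psi^t$ in all earlier rounds of $S'$. With (4),

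$$\|\psi^t-\psi_*\|_{V_t}^2\le p+2\sum_{u<t}e_u(\psi^t)^2+Cp\Lambda J\le Cp\Lambda(1+J).$$

Now apply (8) in round $t$ itself. For $t\in S'$ we obtain

$$c_t^2\le Cp\Lambda(1+J)\min\{1,\|\phi_t\|_{V_t^{-1}}^2\}+Cp\Lambda\omega_t^2 .$$

There are at most $J$ rounds in $S\setminus S'$, and $c_t^2\le32\Lambda$ in each. Thus $\sum_Sc_t^2\le Cp^2L\Lambda(1+J)$. By (7), condition (6) holds with $W=\gamma_*$ and $B=Cp^{3/2}L\sqrt\Lambda$.

**Step 5: Summation.** Apply Lemma 4 to each of the $N\le CpL^2$ groups, and charge $4\beta$ for the last round of each. Then

$$\sum_tX_t\le B\big(\sqrt{Nn\gamma_*}+N\sqrt{\Lambda n}\big)+4\beta N .$$

Substituting this in (5) and using $\Lambda\le Cp^2L^2$ proves the theorem. ∎

### 6.4 Proof of Theorem 2

If $M>n$, the trivial bound $4\beta n$ suffices, so let $M\le n$. For each model $\psi$ that is ever chosen, let $T$ be the last round with $\psi^T=\psi$, and let $S$ be the set of earlier such rounds. The last rounds cost at most $4\beta M\le4\beta\sqrt{Mn}$ in total. Note that $\sqrt{Mn}$ is at most either term of the minimum in the theorem. We bound the other rounds in two ways.

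**The bound $M^{1/4}n^{3/4}$.** The noise variance is common, so $s_{\psi,t}\le s_{*,t}+|\delta_t(\psi)|^{1/2}$. By (3), (4), and Hölder's inequality, the sum of $c_t$ over all the sets $S$ is at most

$$\sqrt{216\Lambda Mn}+2\beta\sqrt{n\gamma_*}+\beta(216\Lambda M)^{1/4}n^{3/4}.$$

**The bound $M\sqrt n$.** Fix $\psi$. Write $h=h_\psi$, $\tau=\tau_\psi=\tau_*$, and $W_S=\sum_{u\in S}s_{*,u}^2$. The inequality $Y_{\psi,T}\le2\Lambda$ gives

$$\sum_{u\in S}s_{\psi,u}^2\le24\Lambda+3\sum_{u\in S}\big(\mu_{\psi,T}(z_u)-\mu_{*,u}(z_u)\big)^2+3\sum_{u\in S}s_{\psi,T}^2(z_u).\tag{9}$$

By (1) and (4), $\|Z_T(\hat\theta_{\psi,T}-\hat\theta_{*,T})\|\le8\rho$. Applying (E1) in rounds $u$ and $T$ gives $|\mu_{*,T}(z_u)-\mu_{*,u}(z_u)|\le2\beta s_{*,u}$. So the first sum on the right of (9) is at most $C\Lambda(1+W_S)$.

The second sum is $\operatorname{tr}(H_\psi)_{SS}$, where $H_\psi=\tau I-\tau^2P_{\psi,T}$ is the posterior covariance of $Z_T\theta$. We have $0\preceq H_\psi\preceq G_{\psi,T}$, $\|H_\psi-H_*\|_F\le16\rho$, and $\operatorname{tr}(H_*)_{SS}\le W_S$. The top $\lfloor2h\rfloor$ eigenvalues of $(H_\psi)_{SS}$ thus sum to at most $W_S+16\rho\sqrt{2h}$. By Lemma 7, the rest sum to at most $4|S|h/n$.

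Since $c_t^2\le2e_t(\psi)^2+2\beta^2s_{\psi,t}^2$ on $S$, (4) and (9) show that (6) holds with $B=C\sqrt\Lambda$ and $W=\Lambda(1+W_S)$. The sets $S$ are disjoint, so the numbers $W_S$ sum to at most $4\gamma_*$. By Lemma 4 and Cauchy–Schwarz, the sum of $X_t$ over all the sets $S$ is at most

$$C\Lambda\big(\sqrt{n(M+4\gamma_*)}+M\sqrt n\big).$$

Substituting the smaller of the two bounds in (5) and using $\Lambda\le CL^2$ proves the theorem. ∎

## 7 Lower Bounds

An agent is *$(\eta,E)$-adaptive* for a family and a context process if $R_\psi(n)\le\eta\sqrt{n\gamma_\psi}+E$ for every $\psi$ in the family.

**Theorem 3.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $2\le M\le n$, and $1\le\eta\le n^{1/5}$. There are $M$ normalized models with unit noise, contained in a linear family with $p=M$, and two context processes with $K=M$ arms, such that:*

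*(a) The first process is i.i.d., and every agent that is $(\eta,E)$-adaptive for it has*
$$E\ge c\min\Big\{\frac{M\sqrt n}{\eta\log n},\ M^{1/4}n^{3/4}\Big\}.$$

*(b) The second process depends on past rewards, and every agent that is $(\eta,E)$-adaptive for it has*
$$E\ge\frac{c\,M^{1/4}n^{3/4}}{\eta^2\log n}.$$

The proof is in Appendix C. With polylogarithmic $\eta$, part (a) matches Theorem 2 in both regimes. It also gives $\eta E\ge cp\sqrt n/\log n$ for $2\le p\le n^{1/3}$, so a polynomial dependence on $p$ in Theorem 1 cannot be avoided. Part (b) with $M=2$ shows that neither upper bound extends to contexts that react to rewards.

## 8 Conclusions

In normalized Gaussian linear mixed models with oblivious contexts, a fixed number of unknown hyper-parameters costs only logarithmic factors over the bound $\sqrt{n(1+\gamma)}$. In particular, an agent can guard against random arm-specific misspecification without knowing its size. For finite families with a common noise variance, we determined the worst-case additive price of adaptation up to logarithms.

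Several limitations remain. The grid has $(nK)^{O(p)}$ points, and the powers of $p$ in Theorem 1 do not match the lower bound. Our benchmark is the information gain bound at unit noise, which can exceed the regret of the Bayes-optimal policy for a particular prior. The proofs rely on Gaussian priors and noise. Finally, we analyze a new algorithm. Whether the plug-in rule suggested by Zhu and Kveton (2022b) attains the rate of Corollary 1 remains open.

## A Two Technical Lemmas

**Lemma 6.** *For $i=1,2$, let $q_i$ be the density of $\mathcal N(m_i,V_i)$, where $I\preceq V_i\preceq3I$. Then*
$$\int\sqrt{q_1q_2}\le\exp\big(-(\|m_1-m_2\|^2+\|V_1-V_2\|_F^2)/144\big).$$

*Proof.* Let $V=(V_1+V_2)/2$ and $F=V^{-1/2}(V_1-V_2)V^{-1/2}/2$. Gaussian integration gives

$$-\log\int\sqrt{q_1q_2}=\tfrac18\|m_1-m_2\|_{V^{-1}}^2-\tfrac14\log\det(I-F^2).$$

The first term is at least $\|m_1-m_2\|^2/24$. The second is at least $\|F\|_F^2/4\ge\|V_1-V_2\|_F^2/144$. ∎

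**Lemma 7.** *Suppose that $\Sigma\succeq0$, $z^\top\Sigma z\le1$ on $\mathcal Z$, and $\gamma(\Sigma)\le h$. If $Z$ has $N$ rows from $\mathcal Z$ and $0\preceq A\preceq Z\Sigma Z^\top$, then $\sum_{i>2h}\lambda_i(A)\le4Nh/n$.*

*Proof.* Choose $x_1,\dots,x_n\in\mathcal Z$ greedily, each maximizing the current posterior variance under prior covariance $\Sigma$ and unit noise. These variances are nonincreasing and sum to at most $2h$, as in (3). With $V=\sum_i\Sigma^{1/2}x_ix_i^\top\Sigma^{1/2}$, it follows that

$$\|\Sigma^{1/2}z\|_{(I+V)^{-1}}^2\le2h/n\qquad(z\in\mathcal Z).$$

Let $\Pi$ project onto the eigenvectors of $V$ with eigenvalues at least one. Since $\log\det(I+V)\le h$, its rank is at most $2h$. Also $I-\Pi\preceq2(I+V)^{-1}$. Hence $Z\Sigma Z^\top$ is the sum of $Z\Sigma^{1/2}\Pi\Sigma^{1/2}Z^\top$, of rank at most $2h$, and a positive semi-definite matrix of trace at most $4Nh/n$. Weyl's inequality gives the claim. ∎

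## B Rounding the Hyper-Parameters

Let $\psi\in[0,1]^p$, and round its coordinates down to obtain $\psi'\in\Psi$. Then $\gamma_{\psi'}\le\gamma_\psi$. We show that $R_\psi(n)\le R_{\psi'}(n)+C\sqrt{nL}$.

Under $\psi$, write $\theta=\theta'+\theta''$ and $\epsilon_t=\epsilon_t'+\epsilon_t''$ with independent Gaussian summands, where $\theta'$ and $\epsilon_t'$ follow $\psi'$. Normalization over the cube implies $\sum_j|z^\top\nu^{(j)}|\le2$, $\sum_jz^\top\Sigma^{(j)}z\le1$, and $\sum_ja_j\le1$. So $\mathbb E(z^\top\theta'')^2\le5/m$ and $\mathbb E(\epsilon_t'')^2\le1/m$.

The algorithm uses the rewards only through their copies. Condition on all the summands. In the two environments, the copies are then unit Gaussians whose means differ by $z_t^\top\theta''+\epsilon_t''$. The KL divergence between the two runs is at most $\sum_t\sum_{z\in A_t}(z^\top\theta''+\epsilon_t'')^2$, which has mean at most $6nK/m\le6/n^2$. By Pinsker's and Jensen's inequalities, the runs can be coupled to pull the same arms except with probability at most $2/n$.

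When the arms agree, the regrets differ by at most $2\sum_t\max_{z\in A_t}|z^\top\theta''|$, which has mean at most $2n\sqrt{5K/m}\le5$. The exceptional event contributes at most $C\sqrt{nL}$, as noted after Lemma 3. ∎

## C Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. Set $c_1=\Phi(-2\sqrt2)/32$, $l=\log(2n)$, and

$$s=(M/n)^{1/4},\qquad k=\lfloor c_1^2s^2n/(\eta^2l)\rfloor .$$

For large $n$, we have $k\ge2$ and $c_1n\ge1$.

**Construction.** Arm $0$ has mean zero. Arm $j\in[M-1]$ has mean $-s+x_{j,t}^\top\theta_j$, where $x_{j,t}$ is a unit vector in $\mathbb R^k$. The offset $-s$ is the known coefficient of a constant feature of these arms. In model $0$, all $\theta_j$ vanish. In model $j$, $\theta_j\sim\mathcal N(0,s^2I_k)$ and the other blocks vanish.

These models lie in a linear family with one hyper-parameter per block and one for the noise. We have $\gamma_0=0$ and $\gamma_j\le kl$, so

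$$\eta\sqrt{n\gamma_j}\le c_1sn.\tag{10}$$

Let $\hat\theta_{j,t}$ and $\hat\Sigma_{j,t}$ be the posterior mean and covariance of $\theta_j$ under model $j$, computed from the rewards before round $t$. In case (a), $x_{j,t}$ is uniform on the unit sphere. In case (b), it is uniform on the unit sphere of a hyperplane orthogonal to $\hat\theta_{j,t}$. In both cases, the conditional law of the contexts given the history is the same under all models. Define

$$N=c_1\min\{s^{-4},s^{-2}\sqrt{k/l}\}\ \text{ in case (a)},\qquad N=c_1\min\{s^{-4},s^{-2}k\}\ \text{ in case (b)}.$$

Then $N\le c_1n$ and $s^2N\le(k-1)/4$. Let $O_j$ be the event that arm $j$ is pulled at most $N$ times.

**Few pulls do not identify model $j$.** Stop the interaction when the agent selects arm $j$ for the $(\lfloor N\rfloor+1)$-th time, before it sees the reward. The stopped history determines $O_j$.

A pull of arm $j$ has predictive law $\mathcal N(-s,1)$ under model $0$ and $\mathcal N(-s+\mu_t,1+v_t)$ under model $j$. Here $\mu_t=x_{j,t}^\top\hat\theta_{j,t}$ and $v_t=\|x_{j,t}\|_{\hat\Sigma_{j,t}}^2\le s^2$. The KL divergence of the first law from the second is at most $\mu_t^2/2+s^4/4$. Other pulls contribute nothing.

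In case (b), $\mu_t=0$. So the stopped histories have divergence at most $Ns^4/4\le1/8$.

In case (a), let $b_t=\sum x_{j,u}(r_u+s)$, summed over those of the first $\lfloor N\rfloor$ pulls of arm $j$ that precede round $t$. Until the stop, $\|\hat\theta_{j,t}\|\le s^2\|b_t\|$. Under model $0$, $b_t$ is a martingale with $\mathbb E_0\|b_t\|^2\le N$, also at stopping times.

For a unit vector $u$ and uniform $x$, the standard spherical cap bound is $\mathbb P(|x^\top u|>a)\le2e^{-ka^2/2}$. So, given the past, $\mu_t^2\le2l\|\hat\theta_{j,t}\|^2/k$ except with probability $1/n$. Summing the typical contribution over at most $N$ pulls, and the exceptional one over all $n$ rounds, gives

$$\mathbb E_0\sum_{\text{pulls of }j}\mu_t^2\le s^4(2lN^2/k+N).$$

The divergence is therefore at most $s^4(lN^2/k+N)\le c_1^2+c_1\le1/8$. In both cases, Pinsker's inequality gives

$$\mathbb P_j(O_j)\ge\mathbb P_0(O_j)-1/4.\tag{11}$$

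**Few pulls are costly under model $j$.** Condition on a history before round $t$ with at most $N$ pulls of arm $j$. We have

$$0\preceq s^2I-\hat\Sigma_{j,t}\preceq s^4\sum x_{j,u}x_{j,u}^\top,$$

where the sum is over these pulls. In both cases, $\mathbb E\,x_{j,t}x_{j,t}^\top\preceq I/(k-1)$. Thus $\mathbb E(s^2-v_t)\le s^4N/(k-1)\le s^2/4$, and $v_t\ge s^2/2$ with probability at least $1/2$.

By the symmetry $x_{j,t}\mapsto-x_{j,t}$, the events $v_t\ge s^2/2$ and $\mu_t\ge0$ hold together with probability at least $1/4$. So $x_{j,t}^\top\theta_j\ge2s$ with conditional probability at least $\Phi(-2\sqrt2)/4=8c_1$.

In such a round, any other arm has regret at least $s$. Arm $j$ is pulled in at most $N+1$ of the rounds that start with at most $N$ pulls of it. Hence, if $\mathbb P_j(O_j)\ge1/2$, then

$$R_j(n)\ge s(4c_1n-N-1)\ge2c_1sn.\tag{12}$$

**Conclusion.** Suppose that $\mathbb P_0(O_j)\ge3/4$ for some $j$. Then (10)–(12) give $E\ge c_1sn=c_1M^{1/4}n^{3/4}$, which implies both claims.

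Otherwise, under model $0$, each arm $j\ge1$ is pulled more than $N$ times with probability above $1/4$. Each pull costs $s$, so

$$E\ge R_0(n)\ge(M-1)sN/4\ge MsN/8 .$$

Since $k\ge c_1^2s^2n/(2\eta^2l)$, we have

$$Ms^{-3}=M^{1/4}n^{3/4},\qquad \frac Ms\sqrt{\frac kl}\ge\frac{c_1M\sqrt n}{\sqrt2\,\eta l},\qquad\frac{Mk}s\ge\frac{c_1^2M^{1/4}n^{3/4}}{\eta^2l}.$$

Substituting the two values of $N$ proves (a) and (b). ∎
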